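# THE GRADIENT METHOD FOR THE MODIFIED LAGRANGIAN WITH PAIRED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** With the problem of maximizing $f(x)$ subject to $g(x)\ge 0$, Arrow and Hurwicz [1] associate the modified Lagrangian expression

$$f(x)+\sum_m y_m\left[1-(1-g_m(x))^{1+\eta_m}\right].\tag{1}$$

Without assuming concavity, they show that a regular constrained maximum yields a saddle-point of (1), of a kind suited to the gradient method. The conclusion is local. The exponents $\eta_m$ must be large, and how large depends on the unknown solution. An equality constraint must also be given the orientation, $g_m$ or $-g_m$, that makes its unknown multiplier positive.

**I.2. The question.** Section I.2 of [1] mentions another treatment of an equality, which is then set aside: replace $g_m=0$ by the pair $g_m\ge0$, $-g_m\ge0$. This destroys the linear independence of the constraints. If (1) is nevertheless applied to both members of each pair, the result is

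$$\phi(x,y)=f(x)+\sum_m y_m^+\left[1-(1+g_m(x))^{1+\eta_m}\right]+\sum_m y_m^-\left[1-(1-g_m(x))^{1+\eta_m}\right].\tag{2}$$

What does the gradient method do when it is applied to (2)?

For $\eta_m=0$ the two prices $y_m^\pm$, while positive, move by opposite amounts. For any $\eta_m>0$, however small, their sum rises whenever $g_m\neq0$. We shall show that this rising sum does the work of the large exponent, and that its effect is not merely local.

**I.3. Results.** Let $x$ range over a compact convex set, let $f$ and $g$ be twice continuously differentiable with $|g_m|<1$, and fix any positive exponents. Time is continuous. Suppose that at the limit points of the path the linearized constraints are solvable, and remain so after small changes in their right-hand sides.

(a) The mean square error in the Kuhn–Tucker conditions over $[0,T]$ is $O(T^{-2/3})$, and the prices are $O(T^{1/3})$ (Theorem 1).

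(b) The constraint violation tends to zero. Under a Sard condition, which holds for sufficiently smooth data on a polytope, every limit point satisfies the Kuhn–Tucker conditions (Theorem 2). No second-order condition is needed, and $\phi$ need not have a saddle-point.

(c) If $x(t)$ converges to a point where the multiplier obeys a Hölder estimate of order $\theta$, the growth exponent $1/3$ improves to $(1-\theta)/(3-\theta)$. When $\theta=1$, as at a regular maximum, the prices converge (Theorem 3).

For $\eta=1$, these exponents are attained by polynomial examples with $\theta=1/3,1/5,\dots$, so $1/3$ cannot be lowered (Theorem 5). For nondegenerate interior problems, almost every path that starts near the constraint set with high, nearly balanced prices converges to a local maximum (Theorem 4).

Inequalities are covered by slack variables. In the allocation model of [1], with bounded activities and a natural monotonicity condition on inputs, the hypothesis on limit points holds for every initial position, whatever the returns to scale (III.1).

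**I.4. Earlier work.** Three lines of work are relevant.

A. For $\eta_m=1$, (2) is the augmented Lagrangian of Hestenes and Powell [3], with $y_m^++y_m^-$ as the penalty parameter. Regarding that parameter as a dual variable is due to Rockafellar [4]. Gasimov [5] adjusts both kinds of dual variable by subgradient steps, using a nonsmooth penalty and solving the primal subproblems globally. For the static theory of power transformations see also Li [6]. We claim no new saddle-point theorem.

B. Local convergence of the gradient method without concavity, for a large penalty, goes back to Arrow and Solow [2, Ch. 11]; see [7] for a recent treatment. The non-local results known to us for Lagrangian methods on nonconcave problems add something to the plain gradient method. They use subproblem solutions with large or scheduled penalties [8, 9], an auxiliary smoothing variable [10], or an altered dual step [11, 12]. Globally convergent flows of other kinds also exist [13]. Theorems 1–3 concern the unaltered gradient method, with equal speeds and no threshold for the exponents or the prices. They are not bounds on the iteration count of a discrete algorithm.

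C. A gain that grows at the rate of the squared error is a classical device of adaptive control [14]. Here it arises from the gradient equations themselves. The limiting argument in II.3.3.C is adapted from stochastic approximation [15]. The use of stable manifolds in Theorem 4 follows [16] and, for linear constraints, [17].

## II. The Paired Gradient Process

**II.1.** The argument compares two balances, one for $\phi$ and one for $|y|^2$. The first bounds the accumulated error by the prices, and the second bounds the prices by the accumulated error. These are collected in II.2. The theorems follow in II.3.

### II.2.1. Notation and Assumptions.

$X\subset\mathbb R^N$ is compact and convex, with tangent cone $\mathcal T(x)$ and normal cone $\mathcal N(x)$. The functions $f$ and $g=(g_1,\dots,g_M)$ are of class $C^2$ near $X$. Units are chosen so that $|g_m|<1$ on $X$. We write $J=g_x$ for the Jacobian, and a prime on a matrix or vector denotes transposition. The problem is to maximize $f$ on

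$$C_g=\{x\in X: g(x)=0\}.$$

A point $x\in C_g$ is *stationary* if $f_x-J'\mu\in\mathcal N(x)$ for some multiplier $\mu$.

Fix $\eta_m>0$. The following symbols are used throughout.

(N.1) $p_m=1+\eta_m$ and $\psi_m(s)=(1+s)^{p_m}-1$.

(N.2) $k_m=y_m^++y_m^-$, $\quad\lambda_m=y_m^+-y_m^-$, $\quad\kappa=1+\sum_m k_m$.

(N.3) $Q_m=y_m^+\psi_m(g_m)+y_m^-\psi_m(-g_m)$ and $Q=\sum_mQ_m$, so that $\phi=f-Q$.

(N.4) $\mu_m=y_m^+\psi_m'(g_m)-y_m^-\psi_m'(-g_m)$, so that $\phi_x=f_x-J'\mu$.

(N.5) $R=\sum_m k_mg_m^2$.

A *path* is a locally Lipschitz function $(x(t),y(t))\in X\times\mathbb R^{2M}_+$, $t\ge0$, satisfying almost everywhere

$$\begin{aligned}\dot x&=f_x-J'\mu-n, & n&\in\mathcal N(x),\\ \dot y_m^\pm&=\psi_m(\pm g_m)+\nu_m^\pm, & \nu_m^\pm&\ge0,\quad \nu_m^\pm y_m^\pm=0.\end{aligned}\tag{3}$$

Thus $x$ ascends and $y$ descends the gradient of $\phi$, each being held in its domain. Along a path we put

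(N.6) $r=(|\dot x|^2+|g|^2)^{1/2}$.

By (3), $r$ bounds the error with which $(x,\mu)$ satisfies the Kuhn–Tucker conditions.

The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on time. Relations involving time derivatives hold almost everywhere.

### II.2.2. Some Elementary Relations.

If a curve $z$ in a convex set is differentiable at an interior time $t$, then $\dot z(t)$ is orthogonal to every normal $n$ at $z(t)$, because $n\cdot z(\cdot)$ has a maximum at $t$. Hence $n\cdot\dot x=0$, and $\dot y_m^\pm$ equals either $\psi_m(\pm g_m)$ or $0$. It follows that

$$|\dot y|\le C|g|,\qquad \dot\phi=|\dot x|^2-|\dot y|^2,\qquad \frac{d}{dt}\frac{|y|^2}{2}=Q.\tag{4}$$

An inclusion $\dot z\in F(z)-\mathcal N(z)$ on a closed convex set, with $F$ Lipschitz, has a unique solution from each initial point [18, Ch. III]. Our field is locally Lipschitz and $\dot y$ is bounded. So there is exactly one path from each initial point, and it is defined for all $t\geq 0$.

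For $|s|\le\max_X|g_m|$, the derivative $\psi_m'(s)$ lies between positive constants, and $0<a\le\psi_m''(s)\le b$ for suitable $a,b$. Taylor's formula gives

$$\dot k_m\ge\psi_m(g_m)+\psi_m(-g_m)\ge a g_m^2,\tag{5}$$

$$Q_m\ge p_m\lambda_mg_m+\tfrac a2k_mg_m^2,\tag{6}$$

$$\mu_m=p_m\lambda_m+\tilde k_mg_m,\qquad ak_m\le\tilde k_m\le bk_m.\tag{7}$$

It also gives $s\psi_m'(s)\ge\psi_m(s)+as^2/2$, whence

$$Q+\tfrac a2R\le\mu\cdot g.\tag{8}$$

### II.2.3. The Constraint Qualification.

**Definition.** A point $x\in X$, feasible or not, is *qualified* if $0$ is interior to the set $g(x)+J(x)\mathcal T(x)$. A path is *qualified* if every limit point of $x(t)$, as $t\to\infty$, is qualified.

By separation, $x$ fails to be qualified exactly when there is a unit vector $\mu$ with

$$-J'\mu\in\mathcal N(x),\qquad \mu\cdot g(x)\ge0.\tag{9}$$

Since $\mathcal N$ has closed graph, the qualified points form a relatively open subset of $X$.

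*Note.* At feasible points this is Robinson's constraint qualification [19]. Every point of $X$ is qualified if $g$ is affine and $0$ is interior to $g(X)$. Appendix 1 gives a nonlinear class with the same property. Some hypothesis is unavoidable, since $x(t)$ never leaves an infeasible point at which $f_x$ and $J$ vanish.

**Lemma 1.** *Let $K$ be a compact set of qualified points. There are $\delta,\Gamma>0$ such that*

$$\mu\cdot g(x)+2\delta|\mu|\le\Gamma\,|J(x)'\mu+n|\tag{10}$$

*for all $x\in K$, $\mu\in\mathbb R^M$ and $n\in\mathcal N(x)$.*

*Proof.* Otherwise, by homogeneity, there are $x_j\in K$, unit vectors $\mu_j$ and $n_j\in\mathcal N(x_j)$ with

$$\mu_j\cdot g(x_j)+1/j>j\,|J(x_j)'\mu_j+n_j|.$$

The left side is bounded, so $J(x_j)'\mu_j+n_j\to0$. A limit point of $(x_j,\mu_j)$ then satisfies (9), a contradiction. ∎

Along a path, $J'\mu+n=f_x-\dot x$. Hence, while $x\in K$,

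$$|\mu|\le C(1+|\dot x|)\quad\text{if }|g|\le\delta\text{ or }\mu\cdot g\ge0.\tag{11}$$

Consequently, whatever the sign of $\mu\cdot g$,

$$\mu\cdot g\le C(1+|\dot x|)\,|g|.\tag{12}$$

The constants in (11) and (12) do not depend on the path.

A qualified path eventually stays in some such $K$. In the proofs of Theorems 1–3 we move the origin of time so that it stays there from the start. This affects only the constants in the conclusions, which may depend on the path.

### II.3.1. Theorem 1.

*Along every qualified path, for $T\ge1$,*

$$|y(T)|+\int_0^T r^2\,dt\le C\,T^{1/3}.\tag{I}$$

*Proof.* Write $\kappa=\kappa(T)$. By (5), $\kappa$ is nondecreasing in $T$ and $\int_0^T|g|^2\le\kappa/a$. Since $|\phi|\le C\kappa$ on $[0,T]$, (4) gives

$$\int_0^T|\dot x|^2=\phi(T)-\phi(0)+\int_0^T|\dot y|^2\le C\kappa .$$

Thus

$$\int_0^Tr^2\le C\kappa.\tag{13}$$

Next integrate (8), using the last identity of (4) and $\kappa^2\le C(1+|y(T)|^2)$. We obtain

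$$c\Big(\kappa^2+\int_0^TR\Big)\le C+\int_0^T\mu\cdot g.\tag{14}$$

By (12), (13) and the Cauchy–Schwarz inequality, the right side is at most

$$C+C\int_0^T(r+r^2)\le C\big(\kappa+\sqrt{T\kappa}\big).$$

Therefore $\kappa\le CT^{1/3}$, and (I) follows from (13). We also record that

$$\int_0^TR\le CT^{2/3}.\tag{15}$$

∎

*Note.* For affine $g$ with $C_g$ nonempty, a bound holds on every path, without any qualification. Let $\hat x$ be the point of $C_g$ nearest to $x$. Then

$$\mu\cdot g\le(J'\mu+n)\cdot(x-\hat x)\le C(1+|\dot x|)\,|x-\hat x|.$$

If $X$ is a polytope, Hoffman's bound $|x-\hat x|\le C|g(x)|$ [20] gives (12), and hence (I). For general $X$ we get $\kappa^2\le C(T+\sqrt{T\kappa})$, and (I) holds with exponent $1/2$.

### II.3.2. Theorem 2.

Theorem 1 leaves open the possibility of rare, large excursions at arbitrarily late times. The next theorem excludes them. Its second part uses the following condition.

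(S) The set of values of $f$ at stationary points contains no interval.

**Theorem.** *Along every qualified path,*

$$g(x(t))\to0\quad\text{and}\quad\lambda(t)\text{ is bounded}.\tag{II.1}$$

*If (S) holds, then also $f(x(t))$ converges, every limit point of $x(t)$ is stationary, and*

$$\int_t^{t+1}r^2\to0.\tag{II.2}$$

*Note 1.* Condition (S) holds if $X$ is a polytope and $f,g$ are of class $C^{N+M}$. Indeed, a stationary point in the relative interior of a face gives a critical point of $f(x)-\mu\cdot g(x)$ on the product of that relative interior with $\mathbb R^M$. The critical value is $f(x)$, and Sard's theorem applies.

*Note 2.* The limit set of $x(t)$ is connected. So, under (S), a qualified path that has an isolated stationary point $\bar x$ as a limit point satisfies $x(t)\to\bar x$.

### II.3.3. Proof of Theorem 2.

**A. A confinement lemma.** Some of the sums $k_m$ may diverge while others remain bounded. The lemma treats the two groups together.

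**Lemma 2.** *Let $K,\delta$ be as in Lemma 1, and let $0<\varepsilon\le\delta$ and $Y>0$. Every sufficiently small $\gamma>0$ has the following property. Suppose that a path, a time $t_0$ and a set $U$ of indices satisfy:*

*(i) $x(t)\in K$ whenever $t\ge t_0$ and $|g(x(t))|\le\varepsilon$;*

*(ii) $|g|\le\gamma$ and $Q\le1$ at $t_0$;*

*(iii) for $m\in U$, $k_m\ge1/\gamma$ and $\lambda_m^2\le k_m$ at $t_0$;*

*(iv) for $m\notin U$, $k_m\le Y$ at all times and $\int_{t_0}^\infty g_m^2\le\gamma^2$.*

*Then $\phi$ and $\lambda$ are bounded on $[t_0,\infty)$, and on that half-line*

$$|g|<\varepsilon,\qquad\lambda_m^2<2k_m\quad(m\in U).\tag{16}$$

*Proof.* Take $\gamma<\min(\varepsilon,1)$, so that (16) holds at $t_0$. Let $I=[t_0,t_1]$ be any interval on which (16) holds with weak inequalities. We show that the strict inequalities hold on $I$. By continuity they then hold for all $t\geq t_0$. The constants below are independent of $\gamma$, $I$ and the path.

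*First step: $\phi$ is bounded.* On $I$, (8) and (12) give $Q\le C(1+|\dot x|)$. Also

$$\dot Q=f_x\cdot\dot x-|\dot x|^2+|\dot y|^2 .$$

So $\dot Q<0$ wherever $Q$ exceeds a certain constant, and (ii) yields $Q\le C$.

For $m\notin U$ we have $Q_m\ge-C$ by (iv). For $m\in U$, (6) gives

$$Q_m\ge\frac a4k_mg_m^2-\frac{p_m^2\lambda_m^2}{ak_m}\ge\frac a4k_mg_m^2-C.$$

Since $k_m\ge1/\gamma$ for $m\in U$, we conclude that on $I$

$$|\phi|\le C,\qquad g_m^2\le C\gamma\quad(m\in U).\tag{17}$$

*Second step: the remaining constraints.* By (4) and (17), $\int|\dot x|^2\le C$ on every subinterval of $I$ of length at most $1$. Let $m\notin U$ and $t\in I$. By (ii) or (iv), there is $s\in I\cap[t-1,t]$ at which $|g_m|\le\gamma$. Hence

$$g_m(x(t))^2\le\gamma^2+C\int_s^t|g_m||\dot x|\le C\gamma .$$

Together with (17), this gives $|g|<\varepsilon$ on $I$ when $\gamma$ is small.

*Third step: the price differences.* Let $m\in U$, and omit the index. We have

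$$\lambda(\nu^+-\nu^-)=-y^-\nu^+-y^+\nu^-\le0 .$$

Moreover $\psi(g)-\psi(-g)=\sigma g$, with $\sigma$ between positive constants. By (7),

$$\frac{d}{dt}\lambda^2\le2\sigma\lambda g=\frac{2\sigma}{\tilde k}\lambda(\mu-p\lambda)\le\frac{\sigma}{p\tilde k}(\mu^2-p^2\lambda^2).$$

By (11) and (4), $\mu^2\le C(1+\dot\phi+|\dot y|^2)$. So there are fixed positive constants $A_1,A_2,A_3$ such that

$$\frac{d}{dt}\lambda^2\le\frac{A_1+A_2\dot\phi-A_3\lambda^2}{k}.$$

Consider a subinterval $[s,t]$ of $I$ on which $\lambda^2\ge A_1/A_3$. There

$$\lambda(t)^2-\lambda(s)^2\le A_2\int_s^t\frac{\dot\phi}{k}\le C\gamma .$$

The last bound follows on integrating by parts, since $|\phi|\le C$ and $1/k$ is nonincreasing and at most $\gamma$. Therefore, on $I$,

$$\lambda^2\le\max\{\lambda(t_0)^2,\,A_1/A_3\}+C\gamma.\tag{18}$$

For small $\gamma$ the right side is less than $2k(t_0)\le2k(t)$.

This proves (16). Boundedness of $\phi$ follows from (17), and that of $\lambda$ from (18) and (iv). ∎

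**B. Proof of (II.1).** Let $U$ be the set of $m$ with $k_m\to\infty$. The other $k_m$ are bounded by some $Y$, and by (5) the corresponding $g_m$ are square integrable.

By (I) and (15), there are times $t_j\to\infty$ at which (3) holds and $r^2+R\to0$. At these times $\mu$ is bounded, by (11), so $Q\le\mu\cdot g\to0$. For $m\in U$, (7) gives

$$p_m^2\lambda_m^2/k_m\le2\mu_m^2/k_m+2b^2k_mg_m^2\to0 .$$

Thus, for each $\varepsilon\in(0,\delta]$, Lemma 2 applies with $t_0$ equal to a sufficiently late $t_j$. This proves (II.1) and shows that $\phi$ is bounded.

**C. The limit points.** By (4), (11) and (3), the functions $\dot x$, $\mu$ and $n$ are now bounded in $L^2(t,t+1)$, uniformly in $t$. In particular $x(t)$ is uniformly continuous.

Let $s_j\to\infty$. Along a subsequence, $x(s_j+\cdot)$ converges uniformly on $[0,1]$ to a curve $z$ in $C_g$. We may also suppose that the translates of $\dot x,\mu,n$ converge weakly in $L^2$ to $\dot z,\hat\mu,\hat n$. Then

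$$\dot z=f_x(z)-J(z)'\hat\mu-\hat n .$$

The inequalities $n\cdot(\xi-x)\le0$, for $\xi$ in a countable dense subset of $X$, pass to the limit. So $\hat n\in\mathcal N(z)$ almost everywhere. Since $J(z)\dot z=0$ and $\hat n\cdot\dot z=0$, the derivative of $f(z)$ is $|\dot z|^2$. Consequently:

$$\text{if }f(z(\tau))\le f(z(0))\text{ for some }\tau\in(0,1],\text{ then }z(0)\text{ is stationary.}\tag{19}$$

Put $F(t)=f(x(t))$, and suppose that $F$ does not converge. By (S) we can choose

$$\liminf F<v_0<v_1<\limsup F$$

with $v_1$ not a stationary value. There are intervals $[s_j,s_j^*]$, with $s_j\to\infty$, on which $F\le v_1$, and with $F(s_j)=v_1$ and $F(s_j^*)=v_0$. By uniform continuity their lengths are bounded away from zero. Then (19) produces a stationary point with value $v_1$, a contradiction.

Hence $F$ converges. Now (19) applies to every sequence $s_j\to\infty$, so every limit point is stationary.

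**D. Proof of (II.2).** By (6) and (II.1), $\liminf Q\ge0$. By (8), $\int_{t-1}^tQ\le\int_{t-1}^t\mu\cdot g\to0$. So there is $s\in[t-1,t]$ with $Q(s)\le o(1)$. By (4),

$$\int_s^{t+1}|\dot x|^2=F(t+1)-F(s)+Q(s)-Q(t+1)+\int_s^{t+1}|\dot y|^2\le o(1).$$

This completes the proof of Theorem 2. ∎

**E.** Lemma 2 also covers problems, such as maximization on a sphere, in which some infeasible points are not qualified. Define

$$\Omega_\gamma=\{(x,y):\ |g|<\gamma,\ Q<1,\ \text{and }k_m>1/\gamma,\ \lambda_m^2<k_m\text{ for all }m\}.$$

This set contains every $(x,y)$ with $x\in C_g$ and $y_m^+=y_m^->1/(2\gamma)$ for all $m$.

**Corollary.** *Suppose that every point of $C_g$ is qualified, and let $\varepsilon>0$. If $\gamma$ is small, every path starting in $\Omega_\gamma$ is qualified, and satisfies $|g|<\varepsilon$ and $y>0$ at all times.*

*Proof.* For small $\varepsilon_0$, the compact set $K=\{x\in X:|g|\le\varepsilon_0\}$ consists of qualified points. Decrease $\varepsilon$ below $\varepsilon_0$ and $\delta$, and apply Lemma 2 with $U=\{1,\dots,M\}$. If $\gamma\le1/2$, then $\lambda_m^2<2k_m\le k_m^2$, so $y_m^\pm>0$. ∎

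### II.3.4. Definition of the Order of a Stationary Point.

For $x\in X$, $\mu\in\mathbb R^M$ and $n\in\mathcal N(x)$, put

$$\rho=\big(|f_x-J'\mu-n|^2+|g|^2\big)^{1/2}.$$

Along a path, $\rho=r$.

**Definition.** A qualified stationary point $\bar x$, with multiplier $\bar\mu$, has *order* $\theta\in(0,1]$ if $|\mu-\bar\mu|\le C\rho^\theta$ whenever $|x-\bar x|$ and $\rho$ are sufficiently small.

Let $H$ be the Hessian of $f-\bar\mu\cdot g$ at $\bar x$. In each of the following cases $\bar x$ is an isolated stationary point of order $1$ (Appendix 2).

*First case: a regular maximum.* Here $X$ is a polytope, and at $\bar x$:

- $J'\omega\in\operatorname{span}\mathcal N(\bar x)$ only for $\omega=0$;
- $\xi'H\xi<0$ for every nonzero $\xi\in\mathcal T(\bar x)$ with $J\xi=0$ and $f_x\cdot\xi=0$.

These are the counterparts of the first and third regularity conditions of [1]. The second, that the multipliers do not vanish, is not required.

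*Second case: a nondegenerate interior point.* Here $\bar x$ is interior to $X$, $J$ has rank $M$, and the form $\xi'H\xi$ is nondegenerate on the kernel of $J$.

### II.3.5. Theorem 3.

*If $x(t)$ converges to a qualified stationary point of order $\theta$, then for $T\ge1$*

$$|y(T)|+\int_0^Tr^2\,dt\le C\,T^{(1-\theta)/(3-\theta)}.\tag{III}$$

*If $\theta=1$, then $y(t)$ converges to a finite limit, and $p_m\lambda_m(t)\to\bar\mu_m$.*

*Proof.* By Theorem 2 we may suppose that $|g|\le\delta$, and that $x$ is near $\bar x$, from the start. Use the definition of order when $r$ is small, and (11) otherwise. This gives

$$|\mu-\bar\mu|\le C(r^\theta+r).\tag{20}$$

Since $\dot y_m^\pm\ge\psi_m(\pm g_m)\ge\pm p_mg_m$, we also have $\big|\int_0^Tg_m\big|\le\kappa$. By (20), (13) and Hölder's inequality,

$$\int_0^T\mu\cdot g\le C\kappa+C\int_0^T(r^{1+\theta}+r^2)\le C\kappa+CT^{(1-\theta)/2}\kappa^{(1+\theta)/2}.$$

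Inserting this in (14) gives $\kappa\le CT^{(1-\theta)/(3-\theta)}$. With (13), this proves (III).

If $\theta=1$, each $k_m$ is bounded and nondecreasing, and so converges. Moreover $r$ is square integrable. By (7) and (20), so is $p_m\lambda_m-\bar\mu_m$. This function is Lipschitz in $t$, and therefore tends to zero. ∎

### II.3.6. Theorem 4.

*Suppose that $C_g$ is nonempty and lies in the interior of $X$, that $J$ has rank $M$ on $C_g$, and that every stationary point is nondegenerate. If $\gamma$ is small, then from almost every initial point in $\Omega_\gamma$ the path converges to a pair $(\bar x,\bar y)$ in which $\bar x$ is a strict local maximum of $f$ on $C_g$.*

*Proof.* Choose $\varepsilon$ so that $\{x\in X:|g|\le\varepsilon\}$ lies in the interior of $X$. By the Corollary, paths from $\Omega_\gamma$ are qualified and solve the ordinary differential equation

$$(\dot x,\dot y)=(\phi_x,-\phi_y).$$

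The stationary points form a compact set of isolated points, so there are finitely many and (S) holds. By Theorems 2 and 3, each of these paths converges to a rest point $(\bar x,\bar y)$.

Suppose that $\bar x$ is not a strict local maximum. By nondegeneracy there is $\xi$ with $J\xi=0$ and $\xi'H\xi>0$. The linearization at the rest point is

$$\begin{pmatrix}\phi_{xx}&-B'\\B&0\end{pmatrix},$$

where the rows of $B$ are $\pm p_m$ times those of $J$, and $\phi_{xx}=H-J'DJ$ with $D$ diagonal.

The symmetric matrix $P(s)=s^2I-s\phi_{xx}+B'B$ is positive definite for large $s$. For small $s>0$,

$$\xi'P(s)\xi=s^2|\xi|^2-s\,\xi'H\xi<0 .$$

Hence $P(s)v=0$ for some $s>0$ and $v\ne0$. Then $(v,Bv/s)$ is an eigenvector of the linearization with the positive eigenvalue $s$.

We now use the following result [16]. For a $C^1$ map of Euclidean space with everywhere nonsingular derivative, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than $1$ form a null set. The fixed points need not be isolated.

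Multiply our vector field by smooth, compactly supported functions equal to $1$ on the members of an exhaustion of $\operatorname{int}X\times\mathbb R^{2M}$ by relatively compact open sets. Apply the result to the time-one maps. Each of our paths lies, together with its limit, in one of these open sets. The exceptional initial points therefore lie in a countable union of null sets. ∎

### II.3.7. Theorem 5.

*Let $q\ge3$ be an odd integer, $\eta=1$, $x=(u,w)\in X=[-1,1]\times[-\frac12,\frac12]$, and*

$$f=-\frac{u^{q+1}}{q+1}+3uw,\qquad g=w.$$

*On every path, $x(t)$ converges to the constrained maximum $(0,0)$, which has order $1/q$. For a nonempty open set of initial points and all large $T$, both $|y(T)|$ and $\int_0^Tg^2\,dt$ lie between positive constant multiples of*

$$T^{(q-1)/(3q-1)}.\tag{V}$$

*Hence the exponent in (III) is attained for $\theta=1/q$, and the exponent $1/3$ in (I) cannot be replaced by a smaller one.*

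*Proof.*

**A. The upper bound.** Every point of $X$ is qualified. The only stationary point is the origin, with multiplier $0$. Near it, each of $|w|$, $|3w-u^q|$ and $|3u-\mu|$ is at most $\rho$. So $|\mu|\le C\rho^{1/q}$ for small $\rho$, and Theorems 2 and 3 apply.

**B. An invariant region.** Away from the boundaries, (3) reads

$$\dot u=-u^q+3w,\qquad\dot w=e,\qquad\dot\lambda=4w,\qquad\dot k=2\beta w^2,\tag{21}$$

where $e=3u-2\lambda-2kw$ and $\beta=1$. For later use, parts B and C also allow $\beta=0$. Differentiating,

$$\dot e=-3u^q+w-4\beta w^3-2ke .$$

Let $k_0$ be large, depending only on $q$, and consider the region

$$\mathcal D:\qquad|u|\le\tfrac12,\qquad|\lambda|\le2,\qquad|ke|\le1,\qquad k\ge k_0 .$$

In $\mathcal D$ we have $|w|\le4/k$ and $|-3u^q+w-4\beta w^3|\le1$. The variable $k$ does not decrease, and the field points strictly inward on the other faces:

- At $|u|=\frac12$, because $2^{-q}>12/k_0$.
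- At $|\lambda|=2$, because $2kw=3u-2\lambda-e$ has the sign of $-\lambda$.
- At $|ke|=1$, because the derivative of $|ke|$ is at most $2w^2|e|+k-2k<0$.

So $\mathcal D$ is invariant. In it, $x$ is interior to $X$ and $y^\pm=(k\pm\lambda)/2>0$, so (21) remains valid.

**C. The path cannot approach the origin quickly.** Put

$$v=3u-2\lambda=2kw+e,\qquad z=4u-3\lambda,\qquad V=\frac{z^2}4+\frac{v^2}2-\frac{e^2}2 .$$

Then $u=3v-2z$, $\dot v=w-3u^q$ and $\dot z=-4u^q$. Direct calculation gives

$$\dot V=u^{q+1}+2kw^2+2ke^2-12kwu^q-3eu^q+4\beta ew^3 .$$

In $\mathcal D$ we have

$$12k|wu^q|\le kw^2+36ku^{2q},\qquad3|eu^q|\le ke^2+ku^{2q},\qquad4|ew^3|\le ke^2+kw^2 .$$

Thus $\dot V\ge u^{q+1}(1-37ku^{q-1})$. In particular $\dot V\ge0$ whenever

$$|u|\le A:=(37k)^{-1/(q-1)} .$$

Since $q\ge3$, we have $k^{-2}\le37A^2/k_0$. By the Cauchy–Schwarz inequality, $u^2\le34(z^2/4+v^2/2)$. So, for large $k_0$, the inequality $|u|\ge A$ implies

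$$V\ge\frac{A^2}{34}-\frac1{2k^2}\ge\frac{A^2}{68}.$$

As $A$ is nonincreasing, it follows that $V-A^2/68$ is nondecreasing wherever it is negative.

Start in the interior of $\mathcal D$ with $|u|>A$. These initial points form a nonempty open set, and for them $V\ge A^2/68$ at all times. On the other hand $V\le C(u^2+k^2w^2+k^{-2})$, with an absolute constant $C$. For large $k_0$ we conclude that

$$u^2+k^2w^2\ge cA^2\qquad\text{for all }t\ge0.\tag{22}$$

**D. The lower bound.** Let $\beta=1$. Since $A^2/k=37A^{q+1}$, (22) gives $u^{q+1}+kw^2\ge cA^{q+1}$. From (21),

$$u^{q+1}+kw^2=\frac{d}{dt}\Big(\frac{w^2-u^2}2+\frac{\lambda^2}4+\frac{3k^2}4\Big).$$

Integrating, and using the monotonicity of $k$, we obtain

$$c\,T\,k(T)^{-(q+1)/(q-1)}\le C\,k(T)^2 .$$

Hence $k(T)\ge cT^{(q-1)/(3q-1)}$. Finally, $|y|\ge k/\sqrt2$ and $\int_0^Tg^2=(k(T)-k(0))/2$. ∎

## III. Interpretation of the Paired Process

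### III.1. Economic Interpretation.

In the allocation model of [1], the activity levels $x$ use amounts $h_m(x)$ of primary commodities, whose supplies we denote by $\bar h_m$. Let $x$ range over a box $0\le x\le x^{\max}$, and let $f$ and $h$ be of class $C^2$. Assume that

$$x\cdot\nabla h_m(x)\ge0,\quad\text{with strict inequality when }h_m(x)\ge\bar h_m.\tag{23}$$

This says that a proportional contraction of all activities uses no more of any commodity and releases some of each exhausted one. It allows increasing returns in both $f$ and $h$.

Introduce disposal activities $s_m\in[0,S]$, and let $g_m$ be $h_m(x)+s_m-\bar h_m$ in suitable units. The direction $d=-\tau x$, with $\tau$ large, satisfies the hypothesis of Appendix 1. So for large $S$ every point is qualified. Then (I) and (II.1) hold from all initial activity levels and prices, and under (S) so does the rest of Theorem 2.

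Each commodity now has two custodians. One raises a price when there is a shortage, and the other when there is a surplus. Each observes only $g_m$. When $f$ and $h$ are additive over plants, a manager needs to know only that plant's technology and the marginal prices $\mu_m$.

By (7), the difference of the two prices sets the level of the price schedule, and their sum sets its steepness. By (5), the schedule steepens only while the market is out of balance. If the activities converge to a regular maximum, the steepness has a finite limit, which nobody has to compute beforehand.

### III.2. The Role of the Rising Sum.

In the example of Theorem 5, the Hessian of $f(u,w)-\chi(w)$ at the origin has determinant $-9$ for every $C^2$ function $\chi$. Hence neither (1) nor (2) has a local saddle-point at the constrained maximum, whatever the exponents.

Moreover, (21) with $\beta=0$ is a gradient process for the augmented Lagrangian with the fixed penalty $k$. By (22), for every sufficiently large $k$ that process has paths bounded away from the maximum. Under the paired process, $x(t)$ converges to the maximum on every path. The gradient method can therefore solve a constrained maximum problem for which the modified Lagrangian supplies no saddle-point.

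## Appendix 1.

Consider the inequalities $G(x)\ge0$, with $G$ of class $C^2$, on a compact convex set $X_0$. Assume that for each $x\in X_0$ there is a tangent direction $d$ with

$$G(x)+G_x(x)d>0 .$$

This holds, for example, if $G$ is concave and $G(x^0)>0$ for some $x^0\in X_0$: take $d=x^0-x$.

We show that, for large $S$, every point of $X=X_0\times[0,S]^M$ is qualified for $g(x,s)=s-G(x)$. Rescaling $g$ does not affect this property.

Since the inequality is strict, we may take $d=\tau(\hat x-x)$ with $\tau>0$ and $\hat x\in X_0$. The same $\tau$ and $\hat x$ serve in a neighborhood of $x$. By compactness there is $S$, exceeding all values of the $G_m$, such that each $x$ has a tangent direction $d$ with all components of $G+G_xd$ in $(0,S)$.

At $(x,s)$, the directions $(d,\tilde s-s)$ with $\tilde s\in[0,S]^M$ are tangent to $X$. The corresponding linearized values of $g$ are $\tilde s-G-G_xd$, and these cover a neighborhood of $0$. ∎

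## Appendix 2.

We show that, in both cases of II.3.4,

$$|x-\bar x|+|\mu-\bar\mu|\le C\rho$$

when $|x-\bar x|$ and $\rho$ are small. Estimates of this kind are known [21]; the proof is included for completeness.

In both cases the rank condition makes $\bar x$ qualified and its multiplier unique. Suppose the estimate fails. Then there are $(x_j,\mu_j,n_j)$ with $x_j\to\bar x$, $\rho_j\to0$ and

$$t_j:=|x_j-\bar x|+|\mu_j-\bar\mu|>j\rho_j .$$

By (10) the $\mu_j$ are bounded. By uniqueness $\mu_j\to\bar\mu$, and so $n_j\to\bar n:=f_x(\bar x)-J(\bar x)'\bar\mu$. Along a subsequence,

$$(x_j-\bar x,\ \mu_j-\bar\mu)/t_j\to(\xi,\omega)\ne0,\qquad\xi\in\mathcal T(\bar x).$$

Since $\rho_j=o(t_j)$, expansion at $\bar x$ gives

$$J\xi=0,\qquad(n_j-\bar n)/t_j\to H\xi-J'\omega.\tag{24}$$

*First case.* We may suppose that all $x_j$ lie in the relative interior of one face of $X$. This face contains $\bar x$, and $\xi$ is parallel to it. The vectors $n_j$ and $\bar n$ are orthogonal to the face and belong to $\mathcal N(\bar x)$.

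Hence $f_x\cdot\xi=\bar\mu\cdot J\xi+\bar n\cdot\xi=0$, and (24) gives $\xi'H\xi=0$. Thus $\xi=0$. Then (24) gives $J'\omega\in\operatorname{span}\mathcal N(\bar x)$, so $\omega=0$. This is a contradiction.

*Second case.* Here $n_j=\bar n=0$ for large $j$, so $J\xi=0$ and $H\xi=J'\omega$. Nondegeneracy gives $\xi=0$, and the rank condition gives $\omega=0$. This is again a contradiction. ∎

## REFERENCES

[1] K. J. ARROW and L. HURWICZ, "Reduction of Constrained Maxima to Saddle-Point Problems," P-704, The RAND Corporation, 1955; *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

[2] K. J. ARROW, L. HURWICZ and H. UZAWA, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[3] M. R. HESTENES, "Multiplier and Gradient Methods," *Journal of Optimization Theory and Applications*, Vol. 4 (1969); M. J. D. POWELL, "A Method for Nonlinear Constraints in Minimization Problems," in R. Fletcher (ed.), *Optimization*, Academic Press, 1969.

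[4] R. T. ROCKAFELLAR, "Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming," *SIAM Journal on Control*, Vol. 12 (1974).

[5] R. N. GASIMOV, "Augmented Lagrangian Duality and Nondifferentiable Optimization Methods in Nonconvex Programming," *Journal of Global Optimization*, Vol. 24 (2002).

[6] D. LI, "Zero Duality Gap for a Class of Nonconvex Optimization Problems," *Journal of Optimization Theory and Applications*, Vol. 85 (1995).

[7] J. RAMIREZ and S. LACOSTE-JULIEN, "Dual Optimistic Ascent (PI Control) is the Augmented Lagrangian Method in Disguise," arXiv:2509.22500.

[8] Y. XIE and S. J. WRIGHT, "Complexity of Proximal Augmented Lagrangian for Nonconvex Optimization with Nonlinear Equality Constraints," arXiv:1908.00131.

[9] M. F. SAHIN, A. EFTEKHARI, A. ALACAOGLU, F. LATORRE and V. CEVHER, "An Inexact Augmented Lagrangian Framework for Nonconvex Optimization with Nonlinear Constraints," arXiv:1906.11357.

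[10] J. ZHANG and Z.-Q. LUO, "A Proximal Alternating Direction Method of Multiplier for Linearly Constrained Nonconvex Minimization," *SIAM Journal on Optimization*, Vol. 30 (2020).

[11] N. XIAO, K. DING, X. HU and K.-C. TOH, "Developing Lagrangian-based Methods for Nonsmooth Nonconvex Optimization," arXiv:2404.09438.

[12] L. LI, K. DENG, J. HU and C. CUI, "Dual-Accelerated Linearized Augmented Lagrangian Method with a Constant Penalty for Nonconvex Composite Optimization," arXiv:2611.40934.

[13] I. KARAFYLLIS and M. KRSTIC, "Global Dynamical Solvers for Nonlinear Programming Problems," arXiv:1512.06955.

[14] J. C. WILLEMS and C. I. BYRNES, "Global Adaptive Stabilization in the Absence of Information on the Sign of the High Frequency Gain," *Lecture Notes in Control and Information Sciences*, Vol. 62, Springer, 1984.

[15] M. BENAÏM, J. HOFBAUER and S. SORIN, "Stochastic Approximations and Differential Inclusions," *SIAM Journal on Control and Optimization*, Vol. 44 (2005).

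[16] J. D. LEE, I. PANAGEAS, G. PILIOURAS, M. SIMCHOWITZ, M. I. JORDAN and B. RECHT, "First-Order Methods Almost Always Avoid Strict Saddle Points," *Mathematical Programming*, Vol. 176 (2019).

[17] M. HONG, M. RAZAVIYAYN and J. D. LEE, "Gradient Primal-Dual Algorithm Converges to Second-Order Stationary Solution for Nonconvex Distributed Optimization over Networks," *International Conference on Machine Learning*, 2018.

[18] H. BRÉZIS, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[19] S. M. ROBINSON, "Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems," *SIAM Journal on Numerical Analysis*, Vol. 13 (1976).

[20] A. J. HOFFMAN, "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, Vol. 49 (1952).

[21] W. W. HAGER and M. S. GOWDA, "Stability in the Presence of Degeneracy and Error Estimation," *Mathematical Programming*, Vol. 85 (1999).
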